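\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Risk}{\mathcal R}
\newcommand{\D}{\mathcal D}
\newcommand{\Lin}{\mathcal L}

\title[Stein's phenomenon for inverse Ising problems]{Beyond maximum likelihood: Stein's phenomenon in the analytical solution of inverse Ising problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I ask whether the exact solution of an inverse Ising problem can be improved, in mean square error, for all values of the true couplings at once. Errors are counted on the data sets for which the solution is finite. For the Ising model with fields on a tree I settle the question for every subset of the couplings. Any two couplings are admissible at every sample size, and so are all the pair interactions together, but certain triples are inadmissible at every large sample size. For an arbitrary model with monomial potentials, the full maximum likelihood vector is admissible at every sample size if the model is a product of independent complete blocks, up to a change of spin variables. Otherwise it is inadmissible at every large sample size. In both negative results the gain, at suitable couplings depending on the sample size, stays bounded away from zero. The closed formula for periodic chains with overlapping interactions, of length at least twice the range, is inadmissible for all but finitely many lengths and sample sizes. The improved estimators and the thresholds come from a compactness argument and are not explicit.
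\end{abstract}

\section{Introduction}
Couplings fitted to measured correlations are used to describe neural populations \cite{Schneidman}, protein contacts \cite{Weigt} and many other systems (see the review \cite{NZB}). The maximum likelihood fit is usually regarded as the ideal answer, against which faster approximations are judged. Mastromatteo \cite{M}, in connection with the cluster expansion of \cite{CM} and the chain solution of \cite{GT}, showed how to write this answer in closed form when the entropy is a signed sum of cluster entropies. He treated trees and periodic chains, and assessed the formulas through the quadratic error of the inferred couplings. Having an exact formula makes it natural to ask whether some other rule has a smaller error whatever the true couplings are. If no such rule exists, the formula is called \emph{admissible}.

For Gaussian means, maximum likelihood is inadmissible from dimension three on \cite{Stein}. The known results for finite sample spaces point the other way. Combining independent problems cannot produce Stein's phenomenon \cite{Gutmann}, and the fitted cell probabilities of decomposable models are admissible \cite{MGLF}. (Under Poisson sampling the fitted means can be improved \cite{HT}.) Less is known about the couplings themselves. Admissible estimators of natural parameters are tied to logarithmic gradients of Laplace transforms \cite{BS}, and maximum likelihood can be matched asymptotically by a posterior mean \cite{Hartigan}. Barron, Roos and Watanabe \cite{BRW} announced an exact match for the log odds of one binary variable. Letac \cite{Letac} showed that the negative entropy of the multinomial family is the logarithm of a Laplace transform, and this is the source of the positive results below. I know of no earlier result deciding admissibility for the couplings of overlapping clusters.

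In this work I show that the answer depends on the clusters which enter the entropy with a \emph{negative} coefficient. On a tree, the fitted field $h_i$ can be improved, for large samples, when it is estimated together with couplings attached to two different neighbors of $i$. Every set of couplings containing no such triple is admissible (Theorem \ref{thm:tree}). The chain formula is likewise inadmissible for large samples (Theorem \ref{thm:chain}). Among all models with monomial potentials, solvable or not, only products of complete blocks keep the full vector admissible for large samples (Theorem \ref{thm:general}). The main difficulty is that a finite sample space imposes only finitely many conditions on a prior, and that these conditions involve gradients alone. I pass to a low temperature limit in which some counts stay finite, and recover a Laplace transform from its logarithmic gradient at the integer points.

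Section \ref{sec:inv} sets up the problem and gives criteria in both directions. Section \ref{sec:two} treats the two models of \cite{M}, and section \ref{sec:appl} draws some consequences. Arbitrary models are classified in section \ref{sec:general}, and section \ref{sec:concl} concludes. The analytic lemma behind the negative results is proved in the appendix.

\section{The inverse problem and its risk\label{sec:inv}}
Let $\phi=(\phi_1,\dots,\phi_M)$ be distinct nonconstant monomials in the spins $s\in\{-1,1\}^N$, and let
\[
p_g(s)=Z(g)^{-1}\exp\big(g\cdot\phi(s)\big),\qquad g\in\mathbb R^M .
\]
A data set $\hat s$ of $T$ independent observations has probability
\begin{equation}\label{eq:lik}
P_g(\hat s)=Z(g)^{-T}e^{g\cdot u},\qquad u=\sum_{t=1}^T\phi(s^{(t)}) .
\end{equation}
If $S$ is the entropy as a function of the empirical averages, the maximum likelihood couplings are $g^\star=\nabla F(u)$, with $F(u)=-TS(u/T)$. Additive constants in $F$ play no role. Let $\D$ be the set of data sets for which $g^\star$ is finite. The risk of an estimator $\delta$ on a subset $U$ of the couplings is
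\[
\Risk_U(g,\delta)=\sum_{\hat s\in\D}P_g(\hat s)\sum_{\mu\in U}\big(\delta_\mu(\hat s)-g_\mu\big)^2 .
\]
The couplings outside $U$ are also unknown, but errors on them are not counted.

The estimator $g^\star_U$ is \emph{inadmissible} if some $\delta$ satisfies $\Risk_U(g,\delta)\le \Risk_U(g,g^\star)$ for all $g\in\mathbb R^M$, with strict inequality somewhere. Otherwise it is \emph{admissible}. Conditioning on $\D$ gives the same notion. If $g_U^\star$ is inadmissible, then every way of assigning finite values outside $\D$ gives an estimator which is inadmissible in the ordinary sense.

I call $g^\star_U$ \emph{uniformly inadmissible} if there is $c>0$ such that, for every large $T$, some $\delta$ satisfies
\[
\Risk_U(g,\delta)<\Risk_U(g,g^\star)\ \text{ for all } g,\qquad
\Risk_U(g,\delta)\le \Risk_U(g,g^\star)-c\ \text{ for some } g .
\]
Both kinds of inadmissibility pass from $U$ to any larger set. Throughout, $\psi(x)=x\log x-x$, and Laplace transforms are always those of positive measures.

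\subsection{A criterion for admissibility}
Call a function $\varphi$ on an open half-line $(x_0,\infty)$ a \emph{L\'evy term} if
\[
\varphi''(x)=\int_0^\infty e^{-xt}\omega(t)\,dt\qquad\text{with }\omega\ge0 .
\]
By the L\'evy--Khintchine formula, $e^{\varphi}$ is then the Laplace transform of a measure on $\mathbb R$ (see \cite[section 3.1]{Letac}). The function $\psi$ is a L\'evy term, with $\omega=1$.

\begin{lemma}\label{lem:pos}
Let $g_U^\star=\nabla_U F$. Suppose that, for each value taken by $u_{U^c}$ on $\D$, the function $u_U\mapsto F(u)$ is a constant plus a finite sum of terms $\varphi(l(u_U))$. Here each $l$ is affine and each $\varphi$ is a L\'evy term defined at the values of $l$ on those data. Then $g^\star_U$ is admissible.
\end{lemma}

\begin{proof}
The argument is of stepwise Bayes type \cite{Brown}. Suppose that $\delta$ is at least as good as $g^\star_U$ and differs from it somewhere on $\D$. Then, for all $g$,
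\[
\sum_{\hat s\in\D}e^{g\cdot u}\Big(|\delta-g_U^\star|^2+2(\delta-g_U^\star)\cdot(g_U^\star-g_U)\Big)\le0 .
\]
Consider the values of $u_{U^c}$ at which there is a data set with $\delta\ne g^\star_U$, and choose a vertex of their convex hull. Send $g_{U^c}$ to infinity in a direction exposing this vertex. The inequality survives with the sum restricted to the corresponding slice of $\D$, and with $e^{g_U\cdot u_U}$ in place of $e^{g\cdot u}$.

A product of Laplace transforms is a Laplace transform. Hence $e^{F}=\int e^{g_U\cdot u_U}\sigma(dg_U)$ in a neighborhood of the data of this slice. Differentiation gives $\int (g^\star_U-g_U)e^{g_U\cdot u_U}d\sigma=0$. Integrating the inequality against $\sigma$ yields $\sum e^{F(u)}|\delta-g^\star_U|^2\le0$ on the slice, a contradiction.
\end{proof}

\subsection{A criterion for inadmissibility}
Write $|n|=\sum_i n_i$ for $n\in(0,\infty)^r$. Call a real analytic function $f$ on $(0,\infty)^r$ an \emph{obstruction} if:
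\begin{enumerate}
\item[(i)] for some $\kappa\in\mathbb R^r$ and all $\lambda>0$, $f(\lambda n)=\lambda f(n)+(\lambda\log\lambda)\,\kappa\cdot n$;
\item[(ii)] for some $C$ and all $i$, $\partial_if(n)\le 2\log|n|+C$ whenever $|n|\ge1$;
\item[(iii)] each $\exp(\partial_if)$ is a semialgebraic function;
\item[(iv)] $\partial_i\partial_jf(n)<0$ for some $i\neq j$ and some $n$.
\end{enumerate}
The following lemma is proved in appendix \ref{app}.

\begin{lemma}\label{lem:cert}
If $f$ is an obstruction, there are a box $Q=\{1,\dots,K\}^r$ and vectors $z_n\in\mathbb R^r$, $n\in Q$, such that
\begin{equation}\label{eq:cert}
\sum_{n\in Q}e^{\theta\cdot n}\,z_n\cdot\big(\theta-\nabla f(n)\big)\ \ge\ \sum_{n\in Q}e^{\theta\cdot n}\qquad\text{for all }\theta\in\mathbb R^r .
\end{equation}
\end{lemma}

These vectors correct any estimator which resembles $\nabla f$ on a box of data.

\begin{lemma}\label{lem:corr}
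Let $f,Q$ be as in Lemma \ref{lem:cert}, and let $d_1,\dots,d_r\in\mathbb R^M$ be supported in $U$. There is $\epsilon>0$, depending only on $f$ and the $d_i$, with the following property. Let $g^0\in\mathbb R^M$. Let $E_{b,n}$, for $n\in Q$ and $b$ in a nonempty finite set, be disjoint nonempty subsets of $\D$ on which
\begin{equation}\label{eq:box}
u=u_b+\sum_i n_id_i,\qquad \big|(g^\star-g^0)\cdot d_i-\partial_if(n)\big|\le\epsilon\quad(1\le i\le r).
\end{equation}
Then some $\delta$ has smaller risk on $U$ than $g^\star$ at every $g$. At $g^0$ the gain is at least $\epsilon\sum_b\alpha_b$, where $\alpha_b=\min_{n\in Q}P_{g^0}(E_{b,n})$.
\end{lemma}

\begin{proof}
Put $v_n=\sum_iz_{n,i}d_i$, and choose $\epsilon$ so that $2\epsilon\|z_n\|_1+\epsilon|v_n|^2\le1$ for all $n\in Q$. On $E_{b,n}$ define
\[
\delta=g^\star+t_{b,n}v_n,\qquad t_{b,n}=\epsilon\,\alpha_b/P_{g^0}(E_{b,n})\le\epsilon ,
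\]
and put $\delta=g^\star$ elsewhere. Given $g$, let $\theta_i=(g-g^0)\cdot d_i$. On $E_{b,n}$ the loss decreases by
\[
t_{b,n}\big(2v_n\cdot(g-g^\star)-t_{b,n}|v_n|^2\big)\ \ge\ t_{b,n}\big(2z_n\cdot(\theta-\nabla f(n))-1\big).
\]
By \eqref{eq:lik}, $P_g(E_{b,n})=P_{g^0}(E_{b,n})\,C_b(g)\,e^{\theta\cdot n}$, with $C_b(g)>0$ and $C_b(g^0)=1$. By \eqref{eq:cert}, the risk therefore decreases by at least $\epsilon\sum_b\alpha_bC_b(g)\sum_{n\in Q}e^{\theta\cdot n}$.
\end{proof}

Lemmas \ref{lem:pos} and \ref{lem:corr} use only the form \eqref{eq:lik} of the law of the data. They do not require $g^\star$ to maximize the likelihood.

\subsection{Low temperature data}\label{sec:cold}
Let $\Lin$ be the span of $1,\phi_1,\dots,\phi_M$. An \emph{energy} is a function $H\in\Lin$ which has minimum $0$ and takes no value in $(0,1)$. Put
\[
X_0=\{H=0\},\qquad X_1=\{H=1\},\qquad \tau=T/|X_0| ,
\]
and define $g^0$ by $p_{g^0}\propto\tau^{-H}$. At these couplings the ground states are abundant, while each state of $X_1$ is seen about once.

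Let $D_1,\dots,D_r$ be integer functions on configurations, each with sum zero and supported in $X_0\cup X_1$. Assume that their restrictions to $X_1$ are nonnegative, nonzero and disjointly supported. Let $b$ range over the count vectors of total $T$, supported in $X_0$, with $|b(s)-\tau|\le T^{2/3}$ on $X_0$. Let $E_{b,n}$ consist of the data sets with count vector $b+\sum_in_iD_i$. These sets are disjoint, and the first condition in \eqref{eq:box} holds with $d_i=\sum_sD_i(s)\phi(s)$.

\begin{lemma}\label{lem:cold}
For every fixed box $Q$, $\ \liminf_{T\to\infty}\sum_b\min_{n\in Q}P_{g^0}(E_{b,n})>0$.
\end{lemma}

\begin{proof}
We have $p_{g^0}(X_0)^T\to e^{-|X_1|}$, and $p_{g^0}$ is uniform on $X_0$. By the law of large numbers, $\sum_bP_{g^0}(E_{b,0})\to e^{-|X_1|}$. With $D=\sum_in_iD_i$,
\[
\frac{P_{g^0}(E_{b,n})}{P_{g^0}(E_{b,0})}=\prod_{s\in X_0}\frac{b(s)!}{(b(s)+D(s))!}\prod_{s\in X_1}\frac{\tau^{-D(s)}}{D(s)!}\ \longrightarrow\ \prod_{s\in X_1}\frac1{D(s)!} .
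\]
The powers of $\tau$ cancel because $D$ has sum zero, and the convergence is uniform in $b$.
\end{proof}

To prove uniform inadmissibility it is thus enough to find an energy and vectors $D_i$ with the $d_i$ supported in $U$, and an obstruction $f$, such that for each fixed $n$ with positive integer entries $g^\star$ is finite on $E_{b,n}$ for large $T$ and
\begin{equation}\label{eq:limit}
(g^\star-g^0)\cdot d_i\longrightarrow\partial_if(n)\qquad\text{on }E_{b,n},\text{ uniformly in }b .
\end{equation}

\section{Two factorizable models\label{sec:two}}
\subsection{Tree-like graphs}
Consider the Ising model on a forest, with a field $h_i$ at each vertex and an interaction $J_{ij}$ on each edge. The one-spin and two-spin counts are affine functions of $u$:
\[
k_i(\alpha)=\tfrac12(T+\alpha u_i),\qquad k_{ij}(\alpha,\beta)=\tfrac14(T+\alpha u_i+\beta u_j+\alpha\beta u_{ij}),\qquad \alpha,\beta=\pm1 .
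\]
The set $\D$ consists of the data for which all these counts are positive. The solution given in \cite{M} is $g^\star=\nabla F$, where
\begin{equation}\label{eq:Ftree}
F=\sum_{(i,j)}\sum_{\alpha,\beta}\psi\big(k_{ij}(\alpha,\beta)\big)-\sum_i\big(|\partial i|-1\big)\sum_\alpha\psi\big(k_i(\alpha)\big)
\end{equation}
and $|\partial i|$ is the degree of $i$. Given $U$, call a neighbor $j$ of $i$ \emph{active} if $J_{ij}\in U$ or $h_j\in U$.

\begin{theorem}\label{thm:tree}
If every vertex $i$ with $h_i\in U$ has at most one active neighbor, then $g^\star_U$ is admissible for every $T$. Otherwise $g_U^\star$ is uniformly inadmissible.
\end{theorem}

\begin{proof}
\emph{Admissibility.} Fix $u_{U^c}$. If $h_i\notin U$, the term of $i$ in \eqref{eq:Ftree} is constant. If $h_i\in U$ and $|\partial i|\geq2$, choose $|\partial i|-1$ inactive neighbors $j$. Group each of these edges with one negative copy of the term of $i$. No edge is used twice, since $h_j\notin U$.

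For each $\alpha$, such a group contributes
\[
\varphi(x)=\psi(x/2+y)+\psi(x/2-y)-\psi(x),\qquad x=k_i(\alpha),\quad y=\tfrac14(u_j+\alpha u_{ij}).
\]
Here $y$ is constant on the slice, and $x>2|y|$ on $\D$. On this half-line
\[
\varphi''(x)=\frac12\Big(\frac1{x+2y}+\frac1{x-2y}\Big)-\frac1x=\int_0^\infty e^{-xt}\big(\cosh 2yt-1\big)\,dt ,
\]
so $\varphi$ is a L\'evy term. All the remaining nonconstant terms of \eqref{eq:Ftree} are copies of $\psi$ with a positive sign. Lemma \ref{lem:pos} applies.

\emph{Inadmissibility.} Let $h_o\in U$, and let $1,2$ be active neighbors of $o$. For $j=1,2$ choose $\mu_j\in U\cap\{h_j,J_{oj}\}$. Define $d_1,d_2$ to vanish outside the coordinates $(h_o,\mu_1,\mu_2)$, and to equal there
\[
d_1=(4,4,4),\qquad d_2=(4,-4,-4).
\]
Take $H=(1+s_o)/2$. Start from data with $s_o=-1$ throughout, and add $n_1d_1+n_2d_2$ to $u$. All counts change by integers. Whichever $\mu_1,\mu_2$ were chosen, the counts with $s_o=+1$ become
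\begin{equation}\label{eq:rare}
\begin{aligned}
&k_o(+)=2|n|,\qquad k_{oj}(+,+)=2n_1,\qquad k_{oj}(+,-)=2n_2\qquad(j=1,2),\\
&k_{oj}(+,\pm)=|n|\qquad\text{for the other neighbors $j$ of $o$.}
\end{aligned}
\end{equation}

On a forest, nonnegative integer tables with consistent margins always come from a data set: one assigns the spins vertex by vertex, moving away from a root in each component. Take a data set containing every state of $X_0$ the same large number of times. Adding $d_i$ to its statistics gives the statistics of a second data set of the same size. Let $D_i$ be the difference of their count vectors. By \eqref{eq:rare}, the restrictions of $D_1$ and $D_2$ to $X_1$ are supported on $s_1=+1$ and $s_1=-1$ respectively. The construction of section \ref{sec:cold} therefore applies. The counts on $E_{b,n}$ are all positive for large $T$.

It remains to differentiate \eqref{eq:Ftree} along $d_i$. The increments of each table sum to zero. A table not involving $o$ has asymptotically equal entries, so it contributes $o(1)$. The entries with $s_o=-1$ are $k_{oj}(-,\pm)\sim T/2$ and $k_o(-)\sim T$, and in each table their increments sum to $-2$. They contribute $-2\log T$, plus a constant, plus $o(1)$. The entries \eqref{eq:rare} contribute
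\[
4\log(2n_i)+2\big(|\partial o|-2\big)\log|n|-2\big(|\partial o|-1\big)\log(2|n|).
\]
Since $g^0\cdot d_i=-2\log\tau$, the limit \eqref{eq:limit} holds with
\[
f(n)=4\psi(n_1)+4\psi(n_2)-2\psi(n_1+n_2)+c_0|n|
\]
for a constant $c_0$. Conditions (i)--(iii) are immediate, and $\partial_1\partial_2f=-2/|n|<0$. Thus $f$ is an obstruction.
\end{proof}

\subsection{One-dimensional models}
Consider the periodic chain of \cite{M}, with period $\rho$, range $R>\rho$ and length $N=\ell\rho\ge2R$. Its windows and their overlaps are
\[
\Gamma_m=\{m\rho+1,\dots,m\rho+R\},\qquad \gamma_m=\{(m+1)\rho+1,\dots,m\rho+R\}.
\]
There is one coupling $g_\mu$ for each monomial $\phi_\mu$ in $\Gamma_0$ which involves one of the first $\rho$ spins. It multiplies the sum of the $\ell$ translates of that monomial.

For a word $w\in\{\pm\}^R$, let $k(w)$ count its occurrences among the $T\ell$ observed windows. Let $w'$ denote its last $R-\rho$ letters, and put $k(v)=\sum_{w'=v}k(w)$ for words $v$ of that length. Then \eqref{eq:lik} holds with $u=\sum_wk(w)\phi(w)$. Conversely, the counts are affine functions of $u$, by Fourier expansion of the pooled marginals. The closed formula of \cite{GT,M} is
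\begin{equation}\label{eq:Fchain}
g^\star=\nabla F,\qquad F=\sum_w\psi\big(k(w)\big)-\sum_v\psi\big(k(v)\big),
\end{equation}
on the set $\D$ where every $k(w)$ is positive. This formula neglects the loop of the ring. I evaluate it as an estimator under the true law of the ring.

\begin{theorem}\label{thm:chain}
Fix $R>\rho$. The full vector \eqref{eq:Fchain} is inadmissible for all but finitely many pairs $(N,T)$ with $N=\ell\rho\ge2R$. The couplings whose monomials have no translate inside $\gamma_0$ are jointly admissible for all such pairs.
\end{theorem}

\begin{proof}
For the second statement, the counts $k(v)$ are constant on each slice, so Lemma \ref{lem:pos} applies.

For the first, an infinite sequence of distinct pairs has a subsequence along which either $N$ is constant and $T\to\infty$, or $N\to\infty$. It suffices to prove inadmissibility far along such a subsequence. Put $a=\ell$ in the first case and $a=1$ in the second.

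For a word $x\ne+^R$, let $\Delta_x$ be the change of the counts $k(w)$ caused by writing $x$ on one window of an all-plus ring. It does not depend on $N\ge2R$. Let $\Delta_*$ add $a$ to the count of $-^R$ and subtract $a$ from the count of $+^R$. Let $i$ range over the words $x$ and the symbol $*$, and put $d_i=\sum_w\Delta_i(w)\phi(w)$.

For fixed positive integers $n_i$, adding $\sum_in_i\Delta_i$ to the counts of the all-plus data eventually gives the counts of a data set in $\D$. In the first case, use a separate observation for each copy of each word, together with $n_*$ all-minus observations. In the second, write all the words on well separated windows of one ring, and lengthen one copy of $-^R$ by $n_*\rho$ sites. Use these data sets as a single box in Lemma \ref{lem:corr}.

Differentiating \eqref{eq:Fchain} gives
\[
g^\star\cdot d_i=\sum_w\Delta_i(w)\log\frac{k(w)}{k(w')} .
\]
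Let $\kappa_i$ be the sum of $\Delta_i(w)$ over the words $w\ne+^R$ with $w'=+^{R-\rho}$. Then $\kappa_*=0$. Also $\kappa_x=1$, since the only window counted is the one whose first $\rho$ sites contain the last minus sign of $x$. The counts of the two all-plus words are $T\ell+O(1)$. All other counts are linear forms in $n$, positive on the open orthant. Hence
\[
g^\star\cdot d_i+\kappa_i\log(T\ell)\longrightarrow\partial_if(n),\qquad
f(n)=\sum_{w\ne+^R}\psi\big(k(w)\big)-\sum_{v\ne+^{R-\rho}}\psi\big(k(v)\big).
\]
As $\kappa_i$ is a linear function of $\Delta_i$, and therefore of $d_i$, there is $g^0$ with $g^0\cdot d_i=-\kappa_i\log(T\ell)$ for all $i$.

The function $f$ satisfies (i) with this $\kappa$, and the functions $\exp(\partial_if)$ are rational. Since $k(w)\le k(w')$ and $\Delta_i(w)\ge0$ for $w\neq+^R$, we have $\partial_if\le\kappa_i\log|n|+C$, which gives (ii). Finally,
\[
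\partial_*f=a\log\big(k(-^R)/k(-^{R-\rho})\big).
\]
The word $y=+^\rho-^{R-\rho}$ increases the denominator and leaves the numerator unchanged. Thus $\partial_y\partial_*f<0$, and Lemma \ref{lem:corr} concludes the proof.
\end{proof}

\section{Applications\label{sec:appl}}
Theorem \ref{thm:tree} shows that on a forest every set of one or two couplings is admissible, and that the minimal inadmissible sets for large $T$ have exactly three elements. On the path $1-o-2$ they are
\[
\{h_o,J_{o1},J_{o2}\},\quad\{h_o,h_1,J_{o2}\},\quad\{h_o,J_{o1},h_2\},\quad\{h_o,h_1,h_2\}.
\]
This is a Stein phenomenon on a finite sample space. It is compatible with \cite{Gutmann}, because the three couplings do not belong to independent experiments. The interactions $J^\star$ are jointly admissible on every forest, however many there are. The fields $h^\star$ are uniformly inadmissible as soon as one vertex has two neighbors. On the translation invariant nearest neighbor ring ($R=2$, $\rho=1$) two couplings are already enough: $J^\star$ is admissible, while $(h^\star,J^\star)$ is inadmissible when $NT$ is large.

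On a fixed forest the gain is a fixed fraction of the risk. Indeed, $g^\star-g$ is a fixed linear combination of the quantities $\log(k/\langle k\rangle)$, where each count $k$ is binomial. The inequalities
\[
\log^2x\le x+1/x,\qquad \big\langle k^{-1}\mathbf 1_{k\ge1}\big\rangle\le 2\big\langle (k+1)^{-1}\big\rangle\le 2/\langle k\rangle
\]
show that $\Risk_U(g,g^\star)$ is bounded uniformly in $g$ and $T$. The constant gain is attained at a field of order $\log T$, where some local configurations are seen only a few times. This is the edge of the regime in which the reconstruction was observed to break down in \cite{M}. No constant gain is possible at fixed $g$, where the risk itself tends to zero.

\section{General structure of admissible solutions\label{sec:general}}
Return to an arbitrary family of monomials. Index them by vectors of $\mathbb F_2^N$, so that $\phi_\mu\phi_\nu=\phi_{\mu+\nu}$. Let $A$ be the set of indices in the model, together with $0$. The model is a \emph{product of complete blocks} if $A=B_1\cup\dots\cup B_m$, where the $B_j$ are subspaces whose sum is direct. These are the minimally complex models of de Mulatier and Marsili \cite{dMM}.

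\begin{theorem}\label{thm:general}
For a product of complete blocks, the full vector $g^\star$ is admissible for every $T$. For every other model with monomial potentials it is uniformly inadmissible.
\end{theorem}

For the Ising model with fields on any graph, the first case occurs exactly when all degrees are at most one. Without fields, it occurs exactly when the graph has no cycle longer than three.

No closed formula is available in general. It is replaced by a test on the first excited states. Given an energy $H$, let $\Lin_0$ be the space of functions in $\Lin$ which vanish on $X_0$.

\begin{lemma}\label{lem:alg}
If, for some energy, the space $\Lin_0|_{X_1}$ is not closed under pointwise multiplication, then $g^\star$ is uniformly inadmissible.
\end{lemma}

\begin{proof}
We may assume that no nonzero function in $\Lin$ vanishes on $X_0\cup X_1$. Otherwise choose such a function which is negative somewhere, and add a growing multiple of it to $H$ until a further state reaches level $1$. This leaves $X_0$ unchanged and enlarges $X_1$, so the failure of closure persists. The procedure stops after finitely many steps.

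For $n\in(0,\infty)^{X_1}$ define
\[
f(n)=\max_{\zeta\in\Lin_0}\ \sum_{s\in X_1}\big(n_s\zeta(s)-e^{\zeta(s)}\big).
\]
The objective is strictly concave and tends to $-\infty$ at infinity. Its maximizer $\zeta_n$ is analytic in $n$, and $\partial_sf=\zeta_n(s)$. Put $q=e^{\zeta_n}$ on $X_1$.

\emph{The function $f$ is an obstruction.} Since $H\in\Lin_0$ equals $1$ on $X_1$, we have $\sum_sq(s)=|n|$ and $\zeta_{\lambda n}=\zeta_n+H\log\lambda$. These identities give (i) and (ii). The space $\Lin_0|_{X_1}$ is rational. Hence $q$ is the unique positive solution of a system of linear and binomial equations, which gives (iii).

Differentiating the equations for $\zeta_n$ gives $\partial_s\partial_{s'}f=\Pi_{ss'}/q(s')$, where $\Pi$ is the orthogonal projection onto $\Lin_0|_{X_1}$ in $\ell^2(q)$. Its diagonal entries are nonnegative, and $\Pi1=1$. If (iv) failed, $\Pi$ would be a stochastic matrix. Jensen's inequality would then give $\Pi(\zeta^2)\ge\zeta^2$ for every $\zeta$ in its range. The two sides have the same sum against $q$, so they would be equal. The range would be closed under squares, hence under products, contrary to the hypothesis.

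\emph{The limit \eqref{eq:limit} holds.} Fix $s^0\in X_0$. For $s\in X_1$, let $D_s$ replace one copy of $s^0$ by a copy of $s$. Choose a complement $\Lin_1$ of $\Lin_0$ in $\Lin$, and look for the fitted distribution in the form
\[
Tp_{g^\star}=\tau^{1-H}e^{\zeta+\eta},\qquad \zeta\in\Lin_0,\quad\eta\in\Lin_1 .
\]
The likelihood equations say that the observed and fitted counts give the same sum to each $\xi\in\Lin$. Divide the equations with $\xi\in\Lin_1$ by $\tau$. On $E_{b,n}$ the system becomes
\begin{align*}
\sum_{s\in X_0}\xi(s)\big(1-e^{\eta(s)}\big)+o(1)&=0&&(\xi\in\Lin_1),\\
\sum_{s\in X_1}\xi(s)\big(n_s-e^{\zeta(s)+\eta(s)}\big)+o(1)&=0&&(\xi\in\Lin_0).
\end{align*}
The errors tend to zero in $C^1$ on bounded sets of $(\eta,\zeta)$, uniformly in $b$. The limiting system has the solution $(\eta,\zeta)=(0,\zeta_n)$. Its Jacobian there is block triangular with negative definite diagonal blocks, because restriction is injective from $\Lin_1$ to $X_0$ and from $\Lin_0$ to $X_1$. By the implicit function theorem, the likelihood equations have a solution converging to $(0,\zeta_n)$. Thus $g^\star$ is finite, and
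\[
(g^\star-g^0)\cdot d_s=\zeta(s)+\eta(s)-\eta(s^0)\longrightarrow\partial_sf(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For a product of complete blocks, choose bases of the $B_j$ and complete their union to a basis of $\mathbb F_2^N$. Take the corresponding monomials as new spins. The model then consists of independent groups of spins with arbitrary positive laws, the remaining spins being uniform. Up to a constant, $F$ is the sum of $\psi(k)$ over the counts $k$ of the configurations of each group. These counts are affine in $u$, so Lemma \ref{lem:pos} applies.

Now suppose that the model is not such a product. For $\mu\in A\setminus\{0\}$ put
\[
B_\mu=\{\nu\in A:\ \nu+\mu\in A\}.
\]

\emph{Case 1: some $B_\mu$ is not a subspace.} Choose $\nu,\nu'\in B_\mu$ with $\nu+\nu'\notin B_\mu$, and take $H=(1-\phi_\mu)/2$. The functions $H\phi_\nu$ and $H\phi_{\nu'}$ belong to $\Lin_0$. Their product
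\[
H\phi_{\nu+\nu'}=\tfrac12\big(\phi_{\nu+\nu'}-\phi_{\nu+\nu'+\mu}\big)
\]
does not belong to $\Lin$. Since $X_0\cup X_1$ is the whole configuration space, Lemma \ref{lem:alg} applies.

\emph{Case 2: every $B_\mu$ is a subspace.} If $0\ne\nu\in B_\mu$, then $B_\mu\subseteq B_\nu$. In particular $\mu\in B_\nu$, and so $B_\mu=B_\nu$. Hence $A$ is a union of blocks meeting pairwise in $0$, and nonzero elements of different blocks never have their sum in $A$. The sum of the blocks is not direct. Take a shortest relation
\[
\mu_1+\dots+\mu_m=0
\]
among nonzero elements of distinct blocks. By what was just said, $m\ge4$. By minimality, no proper subfamily sums to zero.

The span $W$ of the $\mu_i$ contains no other nonzero element of $A$. Such an element would be $\nu=\sum_{i\in I}\mu_i=\sum_{i\notin I}\mu_i$, with $2\le|I|\le m-2$. Its block contains at most one $\mu_i$, so one of these two expressions would give a shorter relation among distinct blocks.

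Put $y_i=(1-\phi_{\mu_i})/2$. The vector $y$ ranges over all zero-one vectors of even weight. Take $H=\frac12\sum_iy_i$, so that $X_0$ and $X_1$ correspond to weights zero and two. Each $y_i$ belongs to $\Lin_0$. Suppose that some $\zeta\in\Lin_0$ agrees with $y_1y_2$ on $X_1$. Averaging over the configurations with a given $y$ preserves this property and removes all monomials outside $W$. We may therefore assume $\zeta=\sum_ia_iy_i$. Then
\[
a_1+a_2=1,\qquad a_3+a_4=a_1+a_3=a_2+a_4=0 ,
\]
which is impossible. Lemma \ref{lem:alg} applies again.
\end{proof}

\section{Conclusions\label{sec:concl}}
An inverse problem can be exactly solvable and still have a solution whose mean square error can be reduced for all couplings at once. For large samples this happens to the full coupling vector of every monomial model other than a product of complete blocks. On trees the effect is confined to sets containing a field and couplings attached to two of its neighbors. In every other set, the negative terms of the entropy are either constant or absorbed by adjacent edges.

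The correction in Lemma \ref{lem:corr} is explicit once the vectors in \eqref{eq:cert} are known, but the proof gives no bound on the size of the box. The first sample size at which an improvement exists, and the largest possible gain, remain to be determined. For chains I have proved a strict improvement but no uniform lower bound on it.

\appendix
\section{Recovering a Laplace transform from its gradient\label{app}}
I prove Lemma \ref{lem:cert}. Suppose that \eqref{eq:cert} has no solution for any $K$. The plan is to show that $e^f$ is a Laplace transform, and that this contradicts (iv). Bold numerals denote constant vectors, and $e_i$ is the $i$-th unit vector.

\subsection*{Step 1: approximation on boxes}
Fix $K$ and consider the vectors
\[
\left(\frac{e^{\theta\cdot n}\,(\theta-\nabla f(n))}{\sum_{m\in Q}e^{\theta\cdot m}}\right)_{n\in Q},\qquad\theta\in\mathbb R^r .
\]
The origin lies in their closed convex hull, since otherwise a separating functional would solve \eqref{eq:cert}. So for each $\epsilon>0$ there is a Laplace transform $\Lambda$ of a finitely supported measure with
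\[
\sum_{n\in Q}\Lambda(n)=1,\qquad|\nabla\Lambda-\Lambda\nabla f|\le\epsilon\quad\text{on }Q .
\]
At some point of $Q$ we have $\Lambda\ge1/|Q|$. For $\epsilon\le1/|Q|$, the gradient of $\log\Lambda$ at that point is within $1$ of $\nabla f$. Convexity of $\log\Lambda$ then bounds $\Lambda$ below on $Q$ by a positive constant independent of $\epsilon$. Taking $\epsilon$ small, we obtain transforms $\Lambda_K$ with $|\nabla\log\Lambda_K-\nabla f|\le1/K$ on $\{1,\dots,K\}^r$.

\subsection*{Step 2: a limiting measure}
Rescale so that $\Lambda_K(\mathbf2)=1$. By convexity,
\begin{equation}\label{eq:conv}
\log\Lambda_K(n)\le\nabla\log\Lambda_K(n)\cdot(n-\mathbf2).
\end{equation}
Thus $\Lambda_K$ is bounded, as $K\to\infty$, at each positive integer point. By convexity it is bounded on compact subsets of $[1,\infty)^r$. The underlying measures, multiplied by $e^{\theta\cdot\mathbf2}$, are therefore probability measures with uniformly bounded exponential moments. By tightness and uniform integrability, a subsequence of the $\Lambda_K$ converges on $(1,\infty)^r$, together with its gradient, to a nonzero transform $\Lambda(n)=\int e^{\theta\cdot n}\sigma(d\theta)$. It satisfies
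\begin{equation}\label{eq:grad}
\nabla\Lambda=\Lambda\nabla f
\end{equation}
at all integer points $n\ge\mathbf2$. By \eqref{eq:conv} and (ii),
\begin{equation}\label{eq:growth}
\log\Lambda(n)\le2|n|\log|n|+C|n|
\end{equation}
at these points. Convexity on unit cubes extends \eqref{eq:growth} to all real $n\ge\mathbf2$, with a larger $C$.

\subsection*{Step 3: from the integers to the orthant}
Fix a real point $n\ge\mathbf3$ and indices $i,j$. Suppose that
\[
\Psi(t)=(\partial_j\Lambda-\Lambda\,\partial_jf)(n+te_i)
\]
vanishes for $t=0,1,2,\dots$. I claim that it vanishes for all real $t\ge0$. The growth \eqref{eq:growth} is exactly at the border of Carlson's theorem \cite{Boas}, so I give the argument.

By (iii), for large $t$ the function $\exp\partial_jf(n+te_i)$ is a positive multiple of a power of $t$, times a convergent series in a fractional power of $1/t$ with constant term $1$. Its logarithm therefore extends holomorphically, with growth $O(\log|t|)$, to a half-plane $\operatorname{Re}t\ge x_0$. Take $x_0>1$ to be a half-integer. For complex arguments $m$,
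\[
|\Lambda(m)|\le\Lambda(\operatorname{Re}m),\qquad
|\partial_j\Lambda(m)|\le\Lambda(\operatorname{Re}m+e_j)+\Lambda(\operatorname{Re}m-e_j).
\]
Write $x=\operatorname{Re}t$, $y=\operatorname{Im}t$ and $\vartheta=\arg t$. By \eqref{eq:growth}, $|\Psi(t)|\le|t|\,x^{2x}e^{Cx}$ in the half-plane, with a new constant $C$. The function
\[
G(t)=\frac{\Psi(t)}{t^{2t+1}\sin\pi t}
\]
is holomorphic there. We have $|t^{2t}|\ge|t|^{2x}e^{-\pi|y|}$. At distance at least $1/4$ from the integers, $|\sin\pi t|\ge c\,e^{\pi|y|}$ for some $c>0$. Outside the discs of radius $1/4$ around the integers it follows that
\[
|G(t)|\le(C'\cos^2\vartheta)^{x}.
\]
By the maximum principle in those discs, $G$ is of exponential type in the half-plane. It is also bounded on the line $x=x_0$.

For any $a>0$, the function $G(t)e^{a(t-x_0)}$ is bounded on the part of the half-plane where $C'\cos^2\vartheta\le e^{-a}$. The remaining part lies in a sector of opening less than $\pi$. By the Phragm\'en--Lindel\"of principle, the function is bounded there too. Being bounded in the half-plane, it is bounded by its supremum on the line $x=x_0$, which does not depend on $a$. Letting $a\to\infty$ gives $G=0$. The claim follows from the real analyticity of $\Psi$.

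Apply the claim to one coordinate after another. Then \eqref{eq:grad} holds on all of $[3,\infty)^r$, so after rescaling $\sigma$ we have $\Lambda=e^f$ there.

Landau's theorem states that a finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point \cite[chapter II]{Widder}. Apply it along the lines through $\mathbf4$. Since $e^f$ is analytic on the open orthant, the integral defining $\Lambda$ converges and equals $e^f$ throughout $(0,\infty)^r$.

\subsection*{Step 4: scaling}
By (i), $e^{\lambda f(n)}=\Lambda(\lambda n)\,\lambda^{-\lambda\kappa\cdot n}$ is a Laplace transform for every $\lambda>0$. Hence
\[
\lambda^{-1}\partial_i^2e^{\lambda f}=\big(\partial_i^2f+\lambda(\partial_if)^2\big)e^{\lambda f}
\]
is also a Laplace transform, and so it is nonnegative and convex. Letting $\lambda\to0$ shows that $f_{ii}=\partial_i^2f$ is nonnegative and convex. By (i) it is homogeneous of degree $-1$. For $n,v$ in the open orthant and $0<\epsilon<1$, convexity and homogeneity give
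\[
f_{ii}(n+v)\le(1-\epsilon)^2f_{ii}(n)+\epsilon^2f_{ii}(v).
\]
Letting $\epsilon\to0$, we see that $f_{ii}$ is nonincreasing in every coordinate.

By (iv), $\partial_i\partial_jf(n)=-c<0$ for some $n$ and some $i\ne j$. Since $\partial_jf_{ii}\le0$, we have $\partial_i\partial_jf(n+te_i)\le-c$ for all $t\ge0$. The function $f=\log\Lambda$ is convex, so
\[
c^2\le f_{ii}(n+te_i)\,f_{jj}(n+te_i)\le f_{ii}(n+te_i)\,f_{jj}(n).
\]
Thus $\partial_if(n+te_i)$ grows at least linearly in $t$. This contradicts (ii), and proves Lemma \ref{lem:cert}. \qed

\end{document}
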